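# When can the multiple-set split equality common fixed-point problem be solved without adjoint operators?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-adaptive algorithms for the split equality problem $Ax=By$ avoid the norms of $A$ and $B$ but still use their adjoints. We determine when an adjoint can be avoided too. Let $A$ range over an arbitrary class of bounded operators on a separable Hilbert space, let $B$ be a known surjection with infinite-dimensional kernel, and let the constraint operators be accessed by evaluation. We prove that a deterministic algorithm that never uses $A^*$ can converge weakly on all consistent problems if and only if $A^*$ can be evaluated from values of $A$, to any requested accuracy, with finitely many errors. In that case a self-adaptive algorithm converges strongly to the nearest solution.

We give two applications in infinite dimensions. An arbitrarily small rank-one uncertainty in the adjoint defeats every deterministic algorithm for the multiple-set split feasibility problem. Consistent linear equations with operators near a known $A_0$ admit a convergent deterministic adjoint-free algorithm if and only if $A_0$ is semi-Fredholm.

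**MSC:** 47H09; 47J25; 47A52; 65J20; 68Q17

**Keywords:** Split equality problem; Firmly quasi-nonexpansive operator; Adjoint-free algorithm; Mismatched adjoint; Strong convergence; Hilbert space

## 1 Introduction

Consider bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$ between real Hilbert spaces, together with operators $U_1,\dots,U_p$ on $H_1$ and $T_1,\dots,T_r$ on $H_2$. The multiple-set split equality common fixed-point problem (MSECFP) asks for

$$x\in\bigcap_{i=1}^pF(U_i),\qquad y\in\bigcap_{j=1}^rF(T_j)\quad\text{with } Ax=By, \tag{1.1}$$

where $F(\cdot)$ is the fixed-point set. For projections onto closed convex sets $C_i$ and $Q_j$, this is the multiple-set split equality problem (MSEP)

$$x\in\bigcap_{i=1}^pC_i,\qquad y\in\bigcap_{j=1}^rQ_j\quad\text{with } Ax=By. \tag{1.2}$$

The case $p=r=1$ is due to Moudafi [1]. Taking $B=I$ in (1.2) gives the multiple-set split feasibility problem (MSFP) of Censor et al. [2].

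Following the CQ algorithm of Byrne [3], Moudafi and Al-Shemas [4] studied the iteration

$$\begin{cases}x_{n+1}=U(x_n-\gamma_nA^*(Ax_n-By_n)),\\ y_{n+1}=T(y_n+\gamma_nB^*(Ax_n-By_n)).\end{cases} \tag{1.3}$$

Besides values of $A$ and $B$, it needs their norms, which restrict $\gamma_n$, and their adjoints. Self-adaptive step sizes, such as those of López et al. [5] and Wang [6], remove the first requirement. For (1.1), Zhao and Zong [7] proved weak convergence of

$$\begin{cases}x_{n+1}=x_n-\tau_n\big(x_n-\sum_i\alpha_n^iU_ix_n+A^*(Ax_n-By_n)\big),\\ y_{n+1}=y_n-\tau_n\big(y_n-\sum_j\beta_n^jT_jy_n-B^*(Ax_n-By_n)\big),\end{cases} \tag{1.4}$$

and of its cyclic and mixed variants, with no knowledge of $\|A\|$ or $\|B\|$. The adjoints enter both the direction and the step size $\tau_n$.

The second requirement can be the more serious one. A simulation or an experiment supplies $Ax$ but not $A^*z$, and in tomography the backprojector is often only an approximation of $A^*$ [8]. This has motivated proximal methods with a mismatched adjoint [9], random descent without adjoints [10], and regularization from input-output pairs [11].

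Some obstructions are known. Seidman [12] showed that one particular adjoint-free method, least-squares projection, can diverge. Boullé et al. [13] bounded the accuracy with which an operator can be learned without its adjoint. In dimension $d$, solving a linear system without the transpose requires on the order of $d$ matrix-vector products [14]. In constructive analysis, an operator has an adjoint exactly when distances to the image of the unit ball can be computed [15]. These results concern a particular method or a guaranteed accuracy. They do not decide whether some adjoint-free algorithm can match the conclusion of [7], which is convergence with no error bound and no rate.

We answer this question for deterministic algorithms that access the constraints by evaluation, with $H_1$ separable and infinite-dimensional. Prior knowledge of $A$ is described by an arbitrary class $\mathcal K$ of operators.

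- If $A^*$ can be evaluated from values of $A$ to any requested accuracy, with finitely many errors, and the same holds for $B^*$, then a self-adaptive algorithm converges strongly to the nearest solution (Theorem 3.1).
- Conversely, let $B$ be one fixed surjection with infinite-dimensional kernel. Any algorithm that avoids $A^*$ and converges weakly on all consistent problems (1.2) with $A\in\mathcal K$ and $p=r=2$ can be turned into such a procedure for $A^*$ (Theorem 4.1). This is our main result, and it assumes nothing about $\mathcal K$.
- For bounded, closed, convex, centrally symmetric classes the condition becomes explicit and applies to every surjective $B$, including $B=I$ (Theorem 5.1). For unconstrained linear equations, a sufficiently accurate approximation $A_0^*$ of the adjoint is enough exactly when $A_0$ is semi-Fredholm (Theorem 5.2).

Our proofs use several older ideas. The resisting oracle comes from Nemirovsky and Yudin [16]. Lower bounds for algorithms that only have to converge are central to the asymptotic setting of information-based complexity [17] and to the solvability complexity index [18]. The passage from convergence to finitely many errors is in the spirit of locking arguments in inductive inference [19] and of the effective Jayne–Rogers theorem [20].

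## 2 Preliminaries

### 2.1 Concepts

Throughout, $H_1$ is separable and infinite-dimensional. We fix an orthonormal basis $\{e_j\}$ of $H_1$ and put $V_j=\operatorname{span}\{e_1,\dots,e_j\}$. We write $P_C$ for the metric projection onto $C$, $\Gamma$ for the solution set of (1.1), and $B^\dagger$ for the Moore–Penrose inverse of an operator $B$ with closed range.

**Definition 2.1** An operator $U$ with $F(U)\ne\emptyset$ is *firmly quasi-nonexpansive* if

$$\langle x-Ux,x-q\rangle\ge\|x-Ux\|^2\quad\text{for all } x \text{ and all } q\in F(U).$$

The operator $I-U$ is *demiclosed at the origin* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $x\in F(U)$.

Metric projections have both properties. The fixed-point set of a firmly quasi-nonexpansive operator is closed and convex.

**Definition 2.2** A bounded linear operator $A$ is *semi-Fredholm* if its range is closed and at least one of $\ker A$ and $\ker A^*$ is finite-dimensional.

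### 2.2 Mathematical model

Let $\mathcal K$ be a set of bounded linear operators from $H_1$ to $H_3$. Unless stated otherwise, $B$ and $B^*$ are known.

**Definition 2.3** A *forward method* is a deterministic rule that chooses its next action from the record of its previous actions and their answers. An action either evaluates one of $A,U_i,T_j$ at a chosen point or announces the next iterate $(x_n,y_n)$. The method *succeeds* on a problem if it announces an infinite bounded sequence with at least one weak cluster point in $\Gamma$.

Evaluations are exact and memory is unlimited. The rule may depend on $\mathcal K$ and $B$, and it need not be continuous or computable. Weak convergence to a solution implies success.

Values of $A$ give partial information about $A^*$. If $g_1,\dots,g_s$ is an orthonormal basis of a subspace $L\subset H_1$, then

$$P_LA^*z=\sum_{i=1}^s\langle z,Ag_i\rangle g_i. \tag{2.1}$$

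Thus $P_{V_j}A^*z$ is available and tends to $A^*z$. The difficulty is to know how large $j$ must be.

**Definition 2.4** A *recovery procedure* for $\mathcal K$ is a deterministic rule that receives requests $(z_n,\varepsilon_n)\in H_3\times(0,\infty)$ one at a time. It answers each with a vector $q_n\in H_1$ after finitely many evaluations of $A$. For every $A\in\mathcal K$ and every sequence of requests, we require

$$\|q_n-A^*z_n\|\le\varepsilon_n\quad\text{for all but finitely many } n. \tag{2.2}$$

If such a procedure exists, $\mathcal K$ is called *recoverable*.

### 2.3 Known lemmas

**Lemma 2.1** ([21]) *Let $a_n\ge0$, $\lambda_n\in(0,1)$, $\sum\lambda_n=\infty$ and $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n$. Suppose that $\limsup_k b_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

**Lemma 2.2** ([22, Chap. XI]) *A bounded operator $A$ between Hilbert spaces has closed range and finite-dimensional kernel if and only if there is no orthonormal sequence $\{g_j\}$ with $Ag_j\to0$. The range of $A$ is closed if and only if that of $A^*$ is closed.*

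## 3 An iterative algorithm without adjoints

This section proves that recoverability is sufficient. Both linear operators may be unknown here. We assume:

(A1) $\Gamma\neq\emptyset$.

(A2) All $U_i$ and $T_j$ are firmly quasi-nonexpansive, and all $I-U_i$ and $I-T_j$ are demiclosed at the origin.

(A3) $A$ and $B$ belong to given recoverable classes.

A known operator forms a recoverable class by itself. The following algorithm combines the direction in (1.4), a step size of the type used in [6], and Halpern's anchoring [23].

**Algorithm 3.1** Choose $w_0=(x_0,y_0)$. Given $w_n=(x_n,y_n)$, put $z_n=Ax_n-By_n$ and

$$\Delta_n=\frac1p\sum_{i=1}^p\|x_n-U_ix_n\|^2+\frac1r\sum_{j=1}^r\|y_n-T_jy_n\|^2+\|z_n\|^2.$$

If $\Delta_n=0$, put $d_n=0$ and $\tau_n=1$. Otherwise send the request $(z_n,2^{-n}\min\{1,\sqrt{\Delta_n}\})$ to the recovery procedures for $A$ and $B$. Call their answers $q_n$ and $q_n'$, and put

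$$d_n=\Big(x_n-\frac1p\sum_iU_ix_n+q_n,\ \ y_n-\frac1r\sum_jT_jy_n-q_n'\Big),\qquad \tau_n=\frac{\Delta_n}{\Delta_n+\|d_n\|^2}.$$

With $\lambda_n=1/(n+2)$, set

$$w_{n+1}=\lambda_nw_0+(1-\lambda_n)(w_n-\tau_nd_n). \tag{3.1}$$

**Theorem 3.1** *Under* (A1)–(A3)*, the sequence $\{w_n\}$ of Algorithm* 3.1 *converges strongly to $P_\Gamma w_0$.*

*Proof* Let $G(x,y)=Ax-By$ and $w^*=P_\Gamma w_0$. Consider only $n$ so large that both procedures have made their last error. Convexity of the squared norm gives $\|d_n\|\le(3+\|G\|)\sqrt{\Delta_n}$. Hence $c\le\tau_n\le1$ for some $c>0$. By (A2) and $Gw^*=0$,

$$\langle d_n,w_n-w^*\rangle\ge\Delta_n-2^{1-n}\|w_n-w^*\|.$$

Since $\tau_n\|d_n\|^2\le\Delta_n$, it follows that

$$\|w_n-\tau_nd_n-w^*\|^2\le\big(\|w_n-w^*\|+2^{1-n}\big)^2-c\Delta_n. \tag{3.2}$$

Consequently $\|w_{n+1}-w^*\|\le\max\{\|w_0-w^*\|,\|w_n-w^*\|\}+2^{1-n}$, so $\{w_n\}$ is bounded.

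Put $a_n=\|w_n-w^*\|^2$. Apply $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ to (3.1) and use (3.2). For a suitable constant $M$ we obtain

$$a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n-\tfrac c2\Delta_n, \tag{3.3}$$

where $b_n=2\langle w_0-w^*,w_{n+1}-w^*\rangle+M(n+2)2^{-n}$.

Suppose that $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Since $\{b_n\}$ is bounded, (3.3) gives $\Delta_{n_k}\to0$, and then $w_{n_k+1}-w_{n_k}\to0$. By demiclosedness and the weak continuity of $G$, all weak cluster points of $\{w_{n_k}\}$ lie in $\Gamma$. As $\langle w_0-w^*,w-w^*\rangle\le0$ for $w\in\Gamma$, we get $\limsup_kb_{n_k}\le0$. Lemma 2.1 completes the proof. □

**Corollary 3.1** *The following classes are recoverable, so Theorem* 3.1 *applies to them:*

(i) *the normal operators on $H_1=H_3$;*

(ii) *the operators whose Hilbert–Schmidt norm equals a given number $\nu$;*

(iii) *the operators $A'K$, where $K$ is a given compact operator and $A'$ is any bounded operator;*

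(iv) *the bounded operators on $H_1=H_3$ that are lower triangular in the basis $\{e_j\}$.*

*Proof* In each case we answer $P_{V_j}A^*z_n$ for a suitable $j$.

In case (i), the squared error is the known number $\|Az_n\|^2-\sum_{i\le j}\langle z_n,Ae_i\rangle^2$. In case (ii), it is at most $\|z_n\|^2(\nu^2-\sum_{i\le j}\|Ae_i\|^2)$. Both expressions tend to zero, so we increase $j$ until they are at most $\varepsilon_n^2$.

In case (iii), choose $j$ with $\|K(I-P_{V_j})\|\,\|z_n\|\le\varepsilon_n/n$. The error is then at most $\|A'\|\varepsilon_n/n$. In case (iv) we have $A^*V_j\subset V_j$. Choosing $j$ with $\|(I-P_{V_j})z_n\|\le\varepsilon_n/n$ gives an error of at most $\|A\|\varepsilon_n/n$. In both cases (2.2) follows. □

## 4 Recovering the adjoint from a convergent algorithm

**Theorem 4.1** *Let $B$ be surjective with infinite-dimensional kernel, and let $\mathcal K$ be any class. Suppose that a forward method succeeds on every consistent MSEP* (1.2) *with $p=r=2$ and $A\in\mathcal K$. Then $\mathcal K$ is recoverable.*

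To test whether $A^*h$ has a substantial part outside a subspace $L$, we give the method constraints whose solutions are all far away unless such a part exists. When the method moves far away, we declare that the part is small. If this later proves wrong, a nearby solution exists after all, and we continue from that run. Infinitely many wrong declarations would therefore produce one consistent problem with unbounded iterates.

For this we must be able to add constraints during a run without changing any projection already returned.

### 4.1 Adding constraints during a run

We simulate the method while keeping four finite lists of linear inequalities, one for each of $C_1,C_2,Q_1,Q_2$. In $H_1$ we keep orthonormal *chain vectors* $f_1,f_2,\dots$ and put $\ell_k(x)=2^k\langle f_k,x\rangle$. *Link* $1$ is the inequality $\ell_1\ge1$, and link $k+1$ is $\ell_{k+1}\ge\ell_k$. In $H_2$ we do the same with chain vectors $f_k'\in\ker B$.

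Initially, the first list in each space contains link 1 and the second list is empty. Three operations are allowed.

(O1) *Add a link* in one of the two spaces. Choose the next chain vector orthogonal to the previous ones and to all projections returned so far in that space. Put the new link into the list that does not contain the previous link.

(O2) *Impose a condition* $\langle g,x\rangle\le c$. Add a link in $H_1$, say link $k$, and put

$$\langle g,x\rangle\le c+M(1-\ell_k(x)) \tag{4.1}$$

into the list of $C_1$. Here $M\ge0$ is so large that all projections returned so far in $H_1$ satisfy $\langle g,\cdot\rangle\le c+M$. A condition $\langle h,Ax\rangle\le c$ is imposed in the same way in $H_2$, using the functional $\langle h,By\rangle$ and the list of $Q_1$.

(O3) *Let the method take one action.* Evaluations of $A$ are answered truthfully. If a projection is requested and the corresponding list does not contain the latest link of its space, first add a link. Then return the projection onto the polyhedron defined by that list.

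A *state* is the result of finitely many operations. Any finite or infinite sequence of operations defines a problem (1.2), in which each set is given by all inequalities ever placed in its list.

A *witness* is a point $x$ that satisfies all imposed conditions and has $\ell_k(x)=1$ for every chain vector $f_k$. It is *strict* if it satisfies the imposed conditions strictly.

**Lemma 4.1** *For any sequence of operations:*

(a) *every returned projection is the true projection onto the corresponding final set;*

(b) *for every solution $(x,y)$, the point $x$ satisfies all imposed conditions;*

(c) *if a witness exists, the problem is consistent.*

*Proof* (a) The final set lies in the polyhedron used for the answer. It therefore suffices to show that the answer satisfies every inequality added to its list later.

For (4.1), this holds by the choice of $M$, because $\ell_k$ vanishes on earlier answers. Now suppose that link $k+1$ is added to a list. That list does not contain link $k$, so by (O3) it has given no answer since link $k$ was created. Its answers are thus orthogonal to both chain vectors involved, and they satisfy the new link with equality.

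(b) The links imply $\ell_k(x)\ge1$ for all $k$, so (4.1) gives $\langle g,x\rangle\le c$. The same argument in $H_2$ gives $\langle h,Ax\rangle=\langle h,By\rangle\le c$.

(c) For a witness $x$, put $y=B^\dagger Ax+\sum_k2^{-k}f_k'$. Then $By=Ax$. Since $B^\dagger Ax\perp\ker B$, the pair $(x,y)$ satisfies all four lists. □

We use (O3) only in states that have a witness, so the polyhedra are nonempty. By (a), the simulated actions are those of the actual run on the final problem.

### 4.2 The recovery procedure

*Proof of Theorem 4.1* We repeatedly need a unit vector annihilated by finitely many functionals of the form $\langle g,\cdot\rangle$ or $\langle h,A\,\cdot\rangle$. Such a vector can be found in $V_j$, using finitely many evaluations of $A$, as soon as $j$ exceeds the number of functionals.

**Step 1: initialization.** At the $n$th request, evaluate $Ae_n$, and answer $0$ as long as all these values vanish. This is correct if $A=0$. Otherwise, after finitely many requests, we know a vector $u_0$ with $Au_0\neq0$.

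From then on we maintain a level $m$, a *main state*, and a strict witness $\bar x$ of that state. All chain vectors in $H_1$ will be orthogonal to $u_0$. We start with $m=1$, an initial state with $f_1\perp u_0$, and $\bar x=f_1/2$.

**Step 2: a trial.** Given the request $(z_n,\varepsilon_n)$, choose $h$ with

$$\|h-z_n\|\le\varepsilon_n/n,\qquad\langle h,Au_0\rangle\ne0.$$

Write $a=A^*h$, $\varepsilon=\varepsilon_n/2$ and $u=u_0/\langle h,Au_0\rangle$, so that $\langle a,u\rangle=1$. The vector $a$ is unknown, but its inner product with any given vector can be evaluated.

Choose $\sigma\in(0,1]$ such that every existing condition has slack at $\bar x$ of at least $\sigma$ times the norm of its defining vector in $H_1$ or $H_3$. Choose a unit vector $\xi$ that is orthogonal to $u$, $a$ and the existing $f_k$, and is annihilated by the linear parts of all existing conditions. Put

$$\theta=\frac{\sigma2^{-m}}{\|u\|+1/\varepsilon},\qquad R=16m,\qquad \hat x=\bar x-\theta u,\qquad d=\theta u+R\xi. \tag{4.2}$$

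Then $\langle a,d\rangle=\theta$ and $\|d\|\ge R$.

Let $L$ be a finite-dimensional subspace containing $\bar x,u,\xi$ and the existing $f_k$. Let $g_1,\dots,g_s$ be an orthonormal basis of $L\cap d^\perp$, and choose $\kappa>0$ with $\kappa\sum_i|\langle a,g_i\rangle|\le\theta/4$.

A *trial* starts from a copy of the main state and imposes the conditions

$$|\langle g_i,x-\hat x\rangle|\le\kappa\quad(1\le i\le s),\qquad\langle h,A(x-\hat x)\rangle\ge\theta/2. \tag{4.3}$$

Every chain vector of $H_1$ created during the trial is chosen orthogonal to $L$ and $a$, and in the kernel of the linear parts of all conditions of the main state. Let $\sum'$ denote summation over these new vectors. Since $\bar x+R\xi=\hat x+d$, the point

$$\bar x+R\xi+\sum\nolimits'2^{-k}f_k \tag{4.4}$$

is a witness throughout the trial. It remains one if the trial continues forever.

For $j=1,2,\dots$, the trial performs (O3) once and computes $(P_{L+V_j}-P_L)a$ by (2.1). It stops in one of two ways.

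- It is *completed* if the method announces an iterate $(x,y)$ with $\|x-\hat x\|>m$. We then answer the request with $q_n=P_La$ and store the trial.
- Otherwise it is *aborted* if $\|(P_{L+V_j}-P_L)a\|>\theta/R$. We then discard it, replace $L$ by $L+V_j$, and start a new trial with the same data (4.2).

**Step 3: every request is answered.** Suppose that a trial never stops. Then $\|(I-P_L)a\|\le\theta/R$. Decompose $a$ along $\mathbb Rd$, $L\cap d^\perp$ and $L^\perp$. For every $x$ satisfying (4.3), we get

$$\frac\theta2\le\langle a,x-\hat x\rangle\le\frac{\theta}{\|d\|}\|x-\hat x\|+\frac\theta4+\frac\theta R\|x-\hat x\|.$$

Hence

$$\|x-\hat x\|\ge R/8=2m. \tag{4.5}$$

By (4.4) and Lemma 4.1, the infinite trial is the run of the method on a consistent problem whose solutions all satisfy (4.5). One of these solutions is a weak cluster point of the iterates. By weak lower semicontinuity of the norm, infinitely many iterates satisfy $\|x-\hat x\|>m$. The trial would then have been completed, a contradiction.

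So every trial stops. Each abortion increases $\|P_La\|^2$ by more than $(\theta/R)^2$, and $\|P_La\|\le\|a\|$. A trial is therefore completed after finitely many attempts.

**Step 4: correcting an error.** After answering the $n$th request, inspect all trials stored at the current level, each with its own data. Check whether one of them satisfies

$$\|(P_{L+V_n}-P_L)a\|>\varepsilon. \tag{4.6}$$

If none does, go on to the next request. Otherwise take the first such trial. We now know a unit vector $v\perp L$ with $\langle a,v\rangle>\varepsilon$. Put

$$v'=v-\sum\nolimits'\langle v,f_k\rangle f_k,\qquad \bar x'=\hat x+\frac{\theta}{\langle a,v\rangle}v'+\sum\nolimits'2^{-k}f_k. \tag{4.7}$$

The vector $v'$ has norm at most 1, is orthogonal to $L$ and to all chain vectors of that trial, and satisfies $\langle a,v'\rangle=\langle a,v\rangle$. Thus $\ell_k(\bar x')=1$ for all $k$. Also $\langle g_i,\bar x'-\hat x\rangle=0$ and $\langle a,\bar x'-\hat x\rangle=\theta$, so (4.3) holds strictly at $\bar x'$. By (4.2),

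$$\Big\|\bar x'-\bar x-\sum\nolimits'2^{-k}f_k\Big\|\le\sigma2^{-m}. \tag{4.8}$$

The new chain vectors do not affect the older conditions. By the choice of $\sigma$, the point $\bar x'$ is therefore a strict witness whenever $2^m>\max\{1,\|A\|\}$.

We test directly whether $\bar x'$ is a strict witness. If it is, we *adopt* the trial: its final state becomes the main state, and $\bar x'$ replaces $\bar x$. If not, we keep the old state and witness. In both cases we increase $m$ by one and erase the stored trials.

**Step 5: there are finitely many errors.** Suppose that $m$ tends to infinity. Then a trial is adopted at every sufficiently high level. The main states extend one another, so together they define one problem and the entire run of the method on it.

By (4.8), the witnesses converge in norm and have norm at most $\sum_k2^{-k}+\sum_m2^{-m}=2$. Their limit is a witness, so this problem is consistent. However, $\|\hat x\|\le3$ in every trial, so the trial adopted at level $m$ contains an iterate with $\|x\|>m-3$. The iterates are unbounded, contrary to the hypothesis.

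The level is therefore eventually constant. No trial stored at the final level ever satisfies (4.6), so each has $\|(I-P_L)a\|\le\varepsilon$. For all large $n$,

$$\|q_n-A^*z_n\|\le\varepsilon_n/2+\|A\|\varepsilon_n/n\le\varepsilon_n.$$

This is (2.2). □

Theorems 3.1 and 4.1 together give the characterization.

**Corollary 4.1** *Let $B$ be surjective with infinite-dimensional kernel. For any class $\mathcal K$, the following are equivalent:*

(i) *some forward method succeeds on every consistent MSEP with $p=r=2$ and $A\in\mathcal K$;*

(ii) *$\mathcal K$ is recoverable;*

(iii) *for all $p,r$ and $w_0$, some forward method converges strongly to $P_\Gamma w_0$ on every MSECFP with $A\in\mathcal K$ that satisfies* (A1) *and* (A2).

*Remark 4.1* Suppose that $H_2$ is also separable and that both $A$ and $B$ are accessed only by evaluation. If each of their two classes contains a surjection with infinite-dimensional kernel, Theorem 4.1 applies to each side. A method that succeeds on all consistent problems then exists if and only if both classes are recoverable.

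The kernel of $B$ was needed only to hide conditions on $Ax$. For a fixed vector $z$ this can be avoided.

**Theorem 4.2** *Let $B$ be any bounded surjection. Suppose that a forward method succeeds on every consistent MSEP with $p=2$, $r=1$ and $A\in\mathcal K$. Then, for each fixed $z\in H_3$, there is a procedure satisfying* (2.2) *for all $A\in\mathcal K$ and all request sequences of the form $(z,\varepsilon_n)$.*

*Proof* We modify the preceding proof. In Step 1, answer $0$ until a basis vector $u_0$ with $\langle z,Au_0\rangle\neq0$ is found. If there is none, then $A^*z=0$. Afterwards take $h=z$ at every request, so that $a=A^*z$ is fixed.

Keep no chain in $H_2$. Instead use the fixed half-space

$$Q_1=\{y:\langle z,By\rangle\ge\beta\},\qquad\beta=\langle a,f_1/2\rangle.$$

The initial witness satisfies $\langle a,x\rangle=\beta$, and (4.4) and (4.7) preserve this equality. So every witness $x$ used in the proof gives a solution $(x,B^\dagger Ax)$. Since $\langle a,\hat x\rangle=\beta-\theta$, every solution already satisfies the last condition of (4.3), and we do not impose it. The rest of the proof is unchanged. □

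## 5 Applications to mismatched adjoints

### 5.1 Split equality and split feasibility problems

Suppose that a model $A_0$ and its adjoint are known, and that $A-A_0$ lies in a set $\mathcal D$ of possible errors.

**Theorem 5.1** *Let $B$ be a bounded surjection, for example $B=I$. Let $\mathcal K=A_0+\mathcal D$, where $\mathcal D=-\mathcal D$ is nonempty, bounded, norm closed and convex. The following are equivalent:*

(i) *some forward method succeeds on every consistent MSEP with $p=2$, $r=1$ and $A\in\mathcal K$;*

(ii) *for all $z\in H_3$ and $\varepsilon>0$, there is a finite-dimensional subspace $L\subset H_1$ such that*

$$D\in\mathcal D,\quad D|_L=0\quad\Longrightarrow\quad\|D^*z\|\le\varepsilon; \tag{5.1}$$

(iii) *$\mathcal K$ is recoverable.*

*Proof* Assume (ii). For a request $(z,2\varepsilon)$, evaluate $A$ on a basis of $L$, select any $A'\in\mathcal K$ with the same values, and answer $A'^*z$. The operator $(A-A')/2$ belongs to $\mathcal D$ and vanishes on $L$, so the answer is correct. This proves (iii). By Theorem 3.1, (iii) implies (i).

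Now assume (i), and suppose that (ii) fails for some $z$ and $\varepsilon$. Give the procedure of Theorem 4.2 the requests $(z,2^{-k}\varepsilon)$, $k\ge1$. We define $A_k=A_0+\sum_{j\le k}2^{-j}D_j\in\mathcal K$ inductively.

Run the procedure on $A_{k-1}$ until its $k$th answer $q_k$. Choose $D_k\in\mathcal D$ with $\|D_k^*z\|>\varepsilon$ that vanishes at all points evaluated so far and at

$$q_k,\quad A_0^*z,\quad D_1^*z,\ \dots,\ D_{k-1}^*z.$$

Then $A=\lim_kA_k$ belongs to $\mathcal K$, and the run on $A$ gives the same answers $q_k$. The vector $D_k^*z$ is orthogonal to $q_k$, to $A_0^*z$, and to every $D_j^*z$ with $j\ne k$. Hence

$$\|A^*z-q_k\|\ge2^{-k}\|D_k^*z\|>2^{-k}\varepsilon\quad\text{for all }k,$$

contradicting (2.2). □

**Corollary 5.1** *Let $A_0:H_1\to H_3$ be any bounded operator, let $z\in H_3$ be a unit vector, and let $\eta>0$. No forward method succeeds on all consistent MSFPs with $p=2$, $r=1$ and*

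$$Ax=A_0x+\langle g,x\rangle z,\qquad\|g\|\le\eta.$$

*Proof* For every finite-dimensional $L$ we can take $g\perp L$ with $\|g\|=\eta$. Thus (5.1) fails for $\varepsilon<\eta$. □

### 5.2 Linear equations

We now drop the constraints and consider $Ax=b$, where $b$ is known and lies in the range of $A$. Forward methods and success are defined as before.

Here we can also treat a class of randomized methods. Call a randomized method *stable* if, for each $n$ and $b$, the law of $x_n$ depends continuously on $A$. Continuity refers to strong operator convergence on bounded sets and weak convergence of laws. This holds for a method using forward evaluations whose choices depend almost surely continuously on the answers.

**Lemma 5.1** *There is $b\in\ell^2$ with the following properties.*

(a) *Every forward method fails to succeed on some consistent equation $Sx=b$, where $S:\ell^2\to\ell^2$ is injective and has Hilbert–Schmidt norm at most* 1.

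(b) *No stable randomized method converges weakly to a solution with probability at least $2/3$ on every consistent equation $Sx=b$ with $\|S\|\le1$.*

*Proof* Take an orthonormal family consisting of vectors $\phi_{k,j}$ ($k\ge1$, $j\ge0$) and $\psi_n$ ($n\ge1$). Put $b_{k,j}=4^{-k-j}\phi_{k,j}$ and $b=b_{1,0}$. We use the columns

$$s_k=2^k(b_{k,0}-b_{k+1,0}),\qquad s_{k,0}=\frac{b_{k,0}-b_{k,1}}k,\qquad s_{k,j}=2^j(b_{k,j}-b_{k,j+1})\quad(j\ge1),$$

together with filler columns $4^{-n}\psi_n$. Their squared norms sum to at most $\frac{17}{16}\big(\frac13+\frac4{45}\big)+\frac1{15}<1$. Telescoping gives

$$b=\sum_{i<k}2^{-i}s_i+k\,s_{k,0}+\sum_{j\ge1}2^{-j}s_{k,j}\quad(k\ge1),\qquad b=\sum_{i\ge1}2^{-i}s_i. \tag{5.2}$$

For $1\le k\le\infty$, a family of columns has *type $k$* if it consists of:

- all $s_i$ with $i<k$;
- a finite initial part of $(s_{i,j})_j$ for each $i<k$;
- the whole sequence $(s_{k,j})_j$, if $k<\infty$;
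- any set of fillers.

Such a family admits no nontrivial square-summable relation. Indeed, each filler has its own coordinate. The coefficients of each finite initial part vanish by descending induction from its last column. The remaining coefficients vanish successively, starting from the coordinate $\phi_{1,0}$.

By (5.2), an operator whose nonzero columns have type $k$ therefore gives a consistent equation. If $k<\infty$, all its solutions have norm at least $k$.

(a) We construct an orthonormal basis of the domain and assign a column to each basis vector, in phases $k=1,2,\dots$. Before each action in phase $k$, assign the next column $s_{k,j}$ to a new unit vector orthogonal to all earlier ones. Then enlarge the orthonormal system, assigning fillers, until its span contains the current query, if there is one, and the next standard basis vector. The query can now be answered, and later assignments do not change the answer.

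End phase $k$ when the method announces an iterate of norm greater than $k-1$. Then assign $s_k$ to a new basis vector.

If phase $k$ never ends, we obtain an injective operator of type $k$, and no solution is a weak cluster point of the iterates. If all phases end, we obtain an injective operator of type $\infty$, and the iterates are unbounded.

(b) Suppose that such a method exists. We now place the columns at standard basis vectors, with each sequence $(s_{k,j})_j$ in increasing order, and use no fillers. Start with an operator $S_1$ of type 1.

Given $S_k$ of type $k$, we have $\liminf_n\|x_n\|\ge k$ with probability at least $2/3$. By Fatou's lemma there is $n_k$ with

$$\mathbb P(\|x_{n_k}\|>k-1)>3/5. \tag{5.3}$$

By stability, there is $N_k$ such that (5.3) holds for every contraction agreeing with $S_k$ on the first $N_k$ basis vectors. Take $N_k$ increasing and so large that all nonzero columns beyond $N_k$ belong to $(s_{k,j})_j$. Replace the columns beyond $N_k$ by $s_k,s_{k+1,0},s_{k+1,1},\dots$ to obtain $S_{k+1}$, of type $k+1$.

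The strong limit $S$ has type $\infty$ and satisfies (5.3) for every $k$. On this consistent equation the iterates are unbounded with probability at least $3/5$, a contradiction. □

**Theorem 5.2** *Let $A_0:H_1\to H_3$ be bounded, and consider all consistent equations $Ax=b$ with $\|A-A_0\|\le\eta$.*

(i) *If $A_0$ is semi-Fredholm and $\eta\|A_0^\dagger\|\le1/2$, some forward method converges strongly to a solution of each of them.*

(ii) *If $A_0$ is not semi-Fredholm and $\eta>0$, no forward method succeeds on all of them. Moreover, no stable randomized method converges weakly to a solution with probability at least $2/3$ on each of them.*

*Proof* (i) Let $N=\ker A_0$, let $\Pi$ be the projection onto the range of $A_0$, and put $W=I+A_0^\dagger(A-A_0)$. Since $\|W-I\|\le1/2$, the Neumann series evaluates $W^{-1}$ to any prescribed accuracy from values of $A$.

We have $A_0W=\Pi A$. Hence $Ax=b$ holds exactly when $x=W^{-1}(A_0^\dagger b+v)$ with $v\in N$ and $Sv=\beta$, where

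$$S=(I-\Pi)AW^{-1}|_N,\qquad\beta=(I-\Pi)(b-AW^{-1}A_0^\dagger b).$$

The operator $S$ has finite rank because $A_0$ is semi-Fredholm.

Let $P_n$ be finite-rank orthogonal projections on $N$ increasing to the identity. Using $\|A\|\le\|A_0\|+\eta$, we can compute a finite-rank operator $S_n$ and a vector $\beta_n$ within $n^{-3}$ of $SP_n$ and $\beta$, respectively. Put

$$v_n=S_n^*(S_nS_n^*+I/n)^{-1}\beta_n.$$

By the resolvent identity, $v_n$ differs by $O(1/n)$ from $P_nS^*(SP_nS^*+I/n)^{-1}\beta$. The finite-dimensional range of $S$ contains $\beta$. On this space, $SP_nS^*+I/n$ converges to the invertible operator $SS^*$. So $v_n$ converges to $S^*(SS^*)^{-1}\beta$, which solves $Sv=\beta$. It remains to announce a point within $1/n$ of $W^{-1}(A_0^\dagger b+v_n)$.

(ii) Apply Lemma 2.2 to $A_0$ and $A_0^*$, and pass to subsequences whose images tend to zero rapidly. This gives separable infinite-dimensional closed subspaces $N\subset H_1$ and $N'\subset H_3$ with

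$$\|A_0P_N\|\le\eta/4,\qquad\|P_{N'}A_0\|\le\eta/4.$$

For a contraction $S:N\to N'$, put

$$A=(I-P_{N'})A_0(I-P_N)+\tfrac\eta2SP_N.$$

Then $\|A-A_0\|\le\eta$, and one value of $S$ gives one value of $A$. For $b\in N'$, every solution of $Sv=b$ solves $Ax=\frac\eta2b$. Conversely, every solution $x$ of the latter equation satisfies $SP_Nx=b$.

Projecting the iterates onto $N$ thus turns a method of either kind into one excluded by Lemma 5.1. □

*Remark 5.1* A compact operator between infinite-dimensional spaces is never semi-Fredholm. Also, a deterministic regularization method that uses finitely many values of $A$ at each noise level becomes a forward method when applied to exact data with noise levels $1/n$. No such method is therefore convergent on a whole norm neighborhood of a compact operator, even if it may use the adjoint of that operator freely.

## 6 Results and discussion

Under the assumption on $B$ in Corollary 4.1, every class of operators falls into one of two cases. Either no deterministic adjoint-free algorithm guarantees even bounded iterates with one weak cluster point in $\Gamma$, or Algorithm 3.1 converges strongly to the nearest solution. The boundary between the cases is fine. The exact Hilbert–Schmidt norm of $A$ can replace the adjoint, while a positive upper bound for that norm cannot (Corollaries 3.1 and 5.1). Lemma 5.1 shows that the failure found by Seidman for least-squares projection affects every forward method.

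The negative results are worst-case statements in infinite dimensions, and the positive results give no bound on the number of evaluations. Randomized methods are covered only for linear equations and under the stability assumption. We do not know whether Theorem 4.1 holds for randomized methods, or whether it holds for $B=I$ and arbitrary classes.

## 7 Conclusion

Self-adaptive step sizes remove the need for operator norms in the MSECFP. The adjoint cannot be removed in the same way. For an arbitrary class of operators $A$ and a surjective $B$ with infinite-dimensional kernel, a deterministic adjoint-free algorithm converges on all consistent problems exactly when $A^*$ can be recovered from values of $A$ with finitely many errors.
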